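\documentclass[12pt]{article}
\usepackage[onehalfspacing]{setspace}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bbm,enumerate}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\1}{\mathbbm{1}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cT}{\mathcal{T}}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}

\title{Which Networks Allow Instrumental Variables\\ to Separate Direct and Spillover Effects?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
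I characterize the networks on which randomized offers identify direct and spillover effects under two-sided noncompliance. Take-up follows the monotone model of Vazquez-Bare (2023): it depends on a unit's own offer and on the number of its peers with an offer. Outcomes depend on own and peers' treatments with unrestricted heterogeneity, and every assignment has positive probability. At every interior distribution of the latent variables, some positively weighted average of spillover effects on a unit is identified if and only if the unit has a friend of a friend who is not a friend. Some such average of direct effects is identified if and only if offers to these second neighbors can exactly offset, for each peer, the unit's own offer. Disjoint groups are thus the only networks on which no spillover effect is identified. Where the conditions hold, one two-stage least squares regression recovers both effects, on the largest populations for which identification is possible. Necessity follows from a general result: under unit-by-unit monotonicity and exclusion restrictions, if any such effect is identified, then one is identified by comparing just two assignments. For independent offers and bounded degrees and outcomes, I give confidence sets that use a single network.
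\end{abstract}

\newpage

\section{Introduction}\label{sec:intro}

Evaluating a program requires knowing how much of its impact comes from treating a person and how much from treating the people around her. Experiments often randomize only an offer, and offers can change the take-up of people who did not receive them. \citet{VB} studies this problem for disjoint groups. He shows that comparisons of assignments then mix direct and spillover effects, and he separates the two by assuming either one-sided noncompliance in pairs or that outcomes are independent of peers' compliance types. This leaves open whether the instrument can separate them with no such assumption, and for whom.

This paper answers the question for every known undirected network and makes three main contributions. I keep the take-up model of \citet{VB}, with a unit's neighbors as its peers, and let outcomes depend in any way on own and peers' treatments. All assignments have positive probability. By an \emph{effect} I mean an average of individual causal effects with nonnegative weights determined by compliance types. Statements that an effect is not identified hold at every interior distribution of the latent variables, as defined in Section \ref{sec:estimands}.

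First, I show that the search for identified effects reduces to a search over pairs of assignments. Suppose take-up is subject to any list of unit-by-unit monotonicity and exclusion restrictions. If no two assignments move the treatments of interest in one direction while leaving the other relevant treatments fixed, then no effect of those treatments is identified, even from the joint distribution of all outcomes, treatments and offers (Theorem \ref{thm:pairs}).

Second, I use this result to obtain necessary and sufficient conditions on the network (Theorem \ref{thm:net}). The idea can be seen on a path $i$--$j$--$l$. Giving $l$ an offer may push $j$ into treatment and leaves $i$'s take-up alone, which reveals a spillover effect on $i$. Moving the offer from $l$ to $i$ may push $i$ into treatment and leaves $j$'s take-up alone, which reveals a direct effect. In general, a spillover effect on $i$ is identified exactly when $i$ has a second neighbor, and a direct effect exactly when offers to second neighbors can offset $i$'s offer for all of her peers at once. The theorem also gives the largest population on which each effect can be learned. For spillovers, it consists of the units with a peer who has an outside friend and is a social-interaction complier or a group complier. The compliance types introduced by take-up spillovers are therefore the only source of identification of outcome spillovers.

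Third, I show that disjoint groups are an exceptional case. They are the only networks on which no spillover effect is identified. Assuming that outcomes depend only on the number of treated peers does not rescue either effect in a group. Under that assumption, however, one link from one member to an outsider identifies both effects for every other member (Theorem \ref{thm:exch}).

Finally, the identified effects are coefficients in a two-stage least squares (2SLS) regression. With offers made by fair coin flips, on networks with minimum degree two and no cycles of length three or four, the instrument for the direct effect keeps on average at least one sixteenth of the variance of the offer, whatever the degrees. For independent offers and bounded degrees and outcomes, I give confidence sets that are robust to weak instruments.

This paper contributes to the literature on interference with noncompliance. Existing point identification results for local effects use one-sided noncompliance, the absence of take-up spillovers, or restrictions on how noncompliers' offers affect outcomes \citep{KI,IJM,DGOS,VB,HY}. Other work establishes nonidentification in cluster randomized trials \citep{KK} or derives bounds \citep{AMSS,NO}. The closest results are those of \citet{Wu} and \citet{Goff}. \citet{Wu} shows, in a threshold model for groups, that local effects are identified when one member's propensity score varies while the other's stays fixed. This is the sufficiency half of Theorem \ref{thm:pairs} in that model. \citet{Goff} characterizes identification by a row-space condition \citep[see also][]{NPS} and enumerates small models, including pairs. My necessity proof starts from a condition of this kind and solves it for any number of units and instrument values.

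The paper can also be linked to the literature on linear peer effects, where the use of friends of friends as instruments is due to \citet{BDF} and \citet{DPR}. The sufficiency of my spillover condition combines their idea with the argument of \citet{AI}. To my knowledge, its necessity, the condition for direct effects and the description of the largest populations are new.

Section \ref{sec:setup} introduces the model. Section \ref{sec:wald} gives the reduction to pairs of assignments, and Section \ref{sec:identif} applies it to networks. Section \ref{sec:estimation} covers estimation and inference, Section \ref{sec:extensions} considers other take-up models, and Section \ref{sec:conclusion} concludes. Proofs are in the appendix.

\section{Setup}\label{sec:setup}

Units $1,\ldots,N$ are linked by a known undirected network. Unit $i$ has a set $\cN_i$ of $n_i\ge1$ neighbors, called peers or friends, and $\cK_i=\cN_i\cup\{i\}$. The set $\cO_i$ of \emph{second neighbors} contains the units at distance exactly two from $i$. A \emph{group} is a connected component in which all members are linked.

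Let $Z\in\{0,1\}^N$ be the vector of offers, $D_j(z)\in\{0,1\}$ the potential treatment of unit $j$ under assignment $z$, and $D_j=D_j(Z)$. Write $w_j(z)=\sum_{l\in\cN_j}z_l$, $W_j=w_j(Z)$ and $S_i=\sum_{j\in\cN_i}D_j$. The vector $e_j$ has a one in position $j$ and zeros elsewhere. For identification, the joint distribution of all outcomes, treatments and offers is treated as known.

\begin{assumption}[Exclusion restriction]\label{a:excl}
Unit $i$ has integrable potential outcomes $Y_i(d)$, $d\in\{0,1\}^{\cK_i}$, and $Y_i=Y_i(D_{\cK_i})$.
\end{assumption}

\begin{assumption}[Independence and support]\label{a:indep}
$Z$ is independent of the collection of all potential outcomes and potential treatments, and every assignment has positive probability.
\end{assumption}

\begin{assumption}[Monotonicity]\label{a:mono}
For every $j$, $D_j(z)=D_j(z_j,w_j(z))$ and
\[D_j(0,0)\le D_j(0,1)\le\cdots\le D_j(0,n_j)\le D_j(1,0)\le\cdots\le D_j(1,n_j).\]
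\end{assumption}

On a group, Assumption \ref{a:mono} is the take-up model in Section 7.2 of \citet{VB}. On a general network it also says that offers to non-neighbors do not affect take-up, a restriction to which I return in Section \ref{sec:extensions}. Noncompliance is two-sided, and the dependence among potential outcomes and potential treatments, within and across units, is unrestricted.

\subsection{Compliance Types}

The \emph{rank} $r_j(z)=(n_j+1)z_j+w_j(z)$ is the position of $z$ in the chain of Assumption \ref{a:mono}. Hence $D_j(z)=\1(\xi_j\le r_j(z))$ for a compliance type $\xi_j\in\{0,\ldots,2n_j+2\}$. Always-takers have $\xi_j=0$, compliers have $\xi_j=n_j+1$ and never-takers have $\xi_j=2n_j+2$. Types below the compliers and above the always-takers are social-interaction compliers, and types between compliers and never-takers are group compliers. I call these last two classes \emph{responsive}, because their take-up responds to peers' offers. The vector $\xi=(\xi_1,\ldots,\xi_N)$ is the \emph{profile}.

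\subsection{Causal Parameters and Estimands of Interest}\label{sec:estimands}

\begin{definition}[Local effects]\label{d:effect}
For a unit $i$ and a nonempty set $J\subseteq\cK_i$, a $J$-effect is a parameter
\[\tau=\sum_{j\in J}\ \sum_{d:\,d_j=0}\E\big[\omega_{jd}(\xi)\{Y_i(d+e_j)-Y_i(d)\}\big],\]
where $\omega_{jd}\ge0$ and $\sum_{j,d}\E[\omega_{jd}(\xi)]=1$. The weights may depend on the design and on the distribution of $\xi$. The \emph{population} of $\tau$ is the set of profiles at which some weight is positive. A \emph{direct effect} has $J=\{i\}$ and a \emph{spillover effect} has $J=\cN_i$.
\end{definition}

The class includes the local average treatment effect of \citet{IA}, the local direct and spillover effects of \citet{VB}, and average causal responses to the number of treated peers. It is deliberately large, so that negative results rule out as much as possible.

A \emph{structure} is a joint distribution of types and potential outcomes. An effect is \emph{identified} at a structure if it takes the same value at all structures that generate the same distribution of observables. A structure is \emph{interior} if every combination of a profile with values in $\{0,1\}$ for all potential outcomes has positive probability.\footnote{For continuous outcomes, replace the point masses at $0$ and $1$ by two distributions with different means, and require the structure to dominate a positive multiple of each resulting product measure. The proofs are unchanged.} Every structure is arbitrarily close in total variation to an interior one. Interiority excludes cases in which zero probabilities carry extra information, such as the absence of always-takers.

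\section{Wald Contrasts}\label{sec:wald}

This section replaces Assumption \ref{a:mono} by a much more general condition, under which the instrument may range over any finite set $\mathcal Z$.

\begin{assumption}[Unit-by-unit restrictions]\label{a:gen}
The set $\cT_j$ of types of unit $j$ consists of all functions $t:\mathcal Z\to\{0,1\}$ that satisfy a given list of restrictions of the form $t(z)\le t(z')$ or $t(z)=0$. Every profile in $\prod_j\cT_j$ is allowed.
\end{assumption}

Two opposite inequalities give an exclusion restriction. Assumption \ref{a:gen} therefore covers Assumption \ref{a:mono} and any reordering of it, one-sided noncompliance, the absence of take-up spillovers, and known exposure mappings for take-up with or without monotonicity.

Write $z\preceq_jz'$ if $t(z)\le t(z')$ for all $t\in\cT_j$, and say that $z$ and $z'$ are \emph{tied} for $j$ if both $z\preceq_jz'$ and $z'\preceq_jz$. Call $(z,z')$ a \emph{$J$-pair} for unit $i$ if the two values are tied for every $j\in\cK_i\setminus J$, satisfy $z\preceq_jz'$ for every $j\in J$, and are not tied for some $j\in J$.

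\begin{theorem}[Two assignments suffice]\label{thm:pairs}
Under Assumptions \ref{a:excl}, \ref{a:indep} and \ref{a:gen}, fix $i$ and a nonempty $J\subseteq\cK_i$.
\begin{enumerate}[(a)]
\item If $(z,z')$ is a $J$-pair, then
\begin{equation}\label{eq:wald}
\frac{\E[Y_i|Z=z']-\E[Y_i|Z=z]}{\sum_{j\in J}\big(\E[D_j|Z=z']-\E[D_j|Z=z]\big)}
\end{equation}
is a $J$-effect whenever its denominator is nonzero, which holds at every interior structure.
\item If there is no $J$-pair, then no $J$-effect is identified at any interior structure. Moreover, there is a distribution of observables generated by a structure in which no treatment affects any outcome, by one in which every $J$-effect is positive, and by one in which every $J$-effect is negative.
\end{enumerate}
\end{theorem}

Part (b) is the substance of the theorem. A researcher can do much more than compare two means. She can condition on the realized treatments of all units and combine any number of assignments with positive and negative coefficients, as in \citet{IR} and \citet{LS}. Such combinations can isolate finer subpopulations when a pair exists. Part (b) shows that they never isolate an effect when a pair does not.

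\section{Identification Under Two-sided Noncompliance}\label{sec:identif}

I now return to Assumption \ref{a:mono}. Call a peer of $i$ \emph{open} if she has a friend outside $\cK_i$, and \emph{closed} otherwise. Unit $i$ has an open peer exactly when $\cO_i$ is nonempty. Define the sets of profiles
\begin{align*}
\Xi_i^{\mathsf S}&=\{\xi:\text{some open peer of $i$ is responsive}\},\\
\Xi_i^{\mathsf D}&=\{\xi:\text{$i$ is neither an always-taker nor a never-taker}\}.
\end{align*}

\begin{definition}[Offsetting]
Unit $i$ \emph{can be offset} if there is $\varepsilon\in\{-1,0,1\}^{\cO_i}$ such that
\begin{equation}\label{eq:offset}
\sum_{l\in\cO_i\cap\cN_j}\varepsilon_l=1\qquad\text{for every }j\in\cN_i.
\end{equation}
\end{definition}

Giving $i$ an offer raises each peer's count of offers by one. Condition \eqref{eq:offset} says that this can be undone by withdrawing offers from the units with $\varepsilon_l=1$ and making offers to those with $\varepsilon_l=-1$.

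Let $\mathbf r_{(i)}=(r_j(Z))_{j\in\cN_i}$ collect the peers' ranks, and define two instruments,
\[Q_i=\sum_{l\in\cO_i}\big(Z_l-\P[Z_l=1|Z_{-l}]\big),\qquad R_i=Z_i-\P[Z_i=1|\mathbf r_{(i)}].\]
Both are known functions of the assignment, recentered as in \citet{BH}.

\begin{theorem}[Identification on networks]\label{thm:net}
Under Assumptions \ref{a:excl}--\ref{a:mono}, the following hold for every network and every unit $i$.
\begin{enumerate}[(a)]
\item If $\P[\xi\in\Xi_i^{\mathsf S}]>0$, then $\E[Q_iY_i]/\E[Q_iS_i]$ is a spillover effect with population $\Xi_i^{\mathsf S}$. At an interior structure, every identified spillover effect has its population contained in $\Xi_i^{\mathsf S}$. In particular, none is identified if $\cO_i$ is empty.
\item If $i$ can be offset and $\P[\xi\in\Xi_i^{\mathsf D}]>0$, then $\E[R_iY_i]/\E[R_iD_i]$ is a direct effect with population $\Xi_i^{\mathsf D}$. At an interior structure, every identified direct effect has its population contained in $\Xi_i^{\mathsf D}$, and none is identified if $i$ cannot be offset.
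\end{enumerate}
\end{theorem}

The direct effect has a simple form. Let $C_i=D_i(1,W_i)-D_i(0,W_i)$ indicate that $i$ complies given her peers' offers, let $\Delta_i$ be the effect of her own treatment at her peers' realized treatments, and let $v_i=\V[Z_i|\mathbf r_{(i)}]$. The proof shows that
\begin{equation}\label{eq:direct}
\E[R_iY_i]=\E[v_iC_i\Delta_i],\qquad \E[R_iD_i]=\E[v_iC_i].
\end{equation}

\begin{corollary}[Groups are the only obstruction]\label{c:groups}
Under Assumptions \ref{a:excl}--\ref{a:mono}, at any interior structure, a spillover effect on some unit is identified if and only if the network is not a disjoint union of groups.
\end{corollary}

\begin{remark}[Connection to linear models]
In the linear-in-means model, an intransitive triad is a sufficient condition on the network but not a necessary one, since variation in group size can also identify peer effects \citep{BDF}. Corollary \ref{c:groups} shows that the triad becomes necessary in the present model, where effects are heterogeneous.
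\end{remark}

\subsection{Units That Can Be Offset}

A \emph{private friend} of peer $j$ is a unit in $\cO_i$ that is linked to $j$ and to no other peer of $i$. Let $m_j$ be the number of them, leaving the dependence on $i$ implicit.

\begin{proposition}[Offsetting in particular networks]\label{p:offset} $ $
\begin{enumerate}[(a)]
\item Unit $i$ can be offset if $m_j\ge1$ for every peer $j$. This holds for all units if the network has minimum degree at least two and no cycles of length three or four. It holds for a given unit with probability tending to one in an Erd\H{o}s--R\'enyi network with mean degree $\lambda\to\infty$ and $\lambda^2=O(N)$.
\item Every unit can be offset in a ring of $N\ge3k+2$ units, each linked to the $k$ nearest units on either side.
\item Deciding whether a given unit in a given network can be offset is NP-complete.
\end{enumerate}
\end{proposition}

Part (b) shows that heavy clustering need not prevent identification. Part (c) explains why the condition for direct effects takes the form of a system of equations: unless $\mathrm P=\mathrm{NP}$, it has no equivalent that can be checked in polynomial time.

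\subsection{Exchangeable Outcomes}

\citet{VB} also assumes that the identities of treated peers do not matter.

\begin{assumption}[Exchangeable outcomes]\label{a:exch}
For every $i$, $Y_i(d)=Y_i(d_i,s)$, where $s=\sum_{j\in\cN_i}d_j$.
\end{assumption}

Under this assumption, interiority refers to the potential outcomes $Y_i(d_i,s)$. Theorem \ref{thm:pairs}(b) no longer applies, because different treatment vectors now reveal the same potential outcome.

\begin{theorem}[One link is enough]\label{thm:exch}
Suppose Assumptions \ref{a:excl}--\ref{a:mono} and \ref{a:exch} hold.
\begin{enumerate}[(a)]
\item Theorem \ref{thm:net}(a) and Corollary \ref{c:groups} remain true.
\item If $i$ belongs to a group, no direct effect on $i$ is identified at any interior structure.
\item Add to a group one link, from a member $a$ to an outside unit $l$. At every interior structure, a direct effect and a spillover effect are identified for each member $i\ne a$.
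\end{enumerate}
\end{theorem}

When the group has three or more members, the direct effect in part (c) is obtained as follows. Choose a third member $b$ and an assignment $z$ with $z_i=z_l=0$ and $z_b=1$. Let $z'$ move $b$'s offer to $i$. For an observed variable $U$, put
\[\mathsf{DD}[U]=\E[U|Z=z'+e_l]-\E[U|Z=z']-\E[U|Z=z+e_l]+\E[U|Z=z].\]
With $S^\circ=\sum_{j\in\cN_i\setminus\{a,b\}}D_j(z)$ and $\mathcal E=\{D_i(z')>D_i(z),\ D_a(z+e_l)>D_a(z)\}$,
\begin{equation}\label{eq:link}
\frac{\mathsf{DD}[Y_i(D_a-D_b)]}{\mathsf{DD}[D_i(D_a-D_b)]}=\E\big[Y_i(1,S^\circ+1)-Y_i(0,S^\circ+1)\,\big|\,\mathcal E\big]
\end{equation}
whenever $\P[\mathcal E]>0$. Moving the offer may take $b$ out of treatment, and the outside link is used to put $a$ in her place. Unit $i$ cannot be offset in this network, so exchangeability is essential for \eqref{eq:link}.

\subsection{Effects on a Common Subpopulation}

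The two effects in Theorem \ref{thm:net} refer to different populations, which makes them hard to compare. The same difficulty arises in the application of \citet{VB}. It disappears when $m_j\ge2$ for every peer.

Let $T_j$ be $z_i$ plus the number of $j$'s private friends with an offer. Fix the offers of all units other than $i$ and the private friends. For $u\in\{0,1\}^{\cK_i}$, choose an assignment $z(u)$ with $z_i=u_i$, with $T_j=1$ if $u_j=0$, and with $T_j=m_j$ if $u_j=1$. Such an assignment exists for either value of $u_i$. For each $j\in\cK_i$, the treatment $D_j(z(u))$ is then a nondecreasing function $D_j^*(u_j)$ of $u_j$ alone. The network has in effect supplied a personalized encouragement in the sense of \citet{KI}, and the differencing argument of \citet{Blackwell} applies.

For disjoint $A,M\subseteq\cK_i$, let $\mathcal E(A,M)$ be the event that $D_j^*(0)=1$ for $j\in A$, $D_j^*(1)>D_j^*(0)$ for $j\in M$, and $D_j^*(1)=0$ for all other $j\in\cK_i$.

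\begin{proposition}[Joint response function]\label{p:surface}
Under Assumptions \ref{a:excl}--\ref{a:mono}, suppose $m_j\ge2$ for every peer of $i$. If $d$ equals one on $A$ and zero outside $A\cup M$, then for any $\phi$ with $\phi(Y_i(d))$ integrable,
\[\E[\phi(Y_i(d))\1(\mathcal E(A,M))]=\sum_u(-1)^{|\{j\in M:\,u_j\ne d_j\}|}\,\E[\phi(Y_i)\1(D_{\cK_i}=d)|Z=z(u)],\]
where the sum is over the $u$ that equal zero on $A$ and one outside $A\cup M$.
\end{proposition}

Setting $\phi=1$ gives the probability of the event. With $M=\{i,j\}$, the direct, spillover, total and interaction effects of the two treatments are identified on one subpopulation, provided it has positive probability.

\section{Estimation and Inference}\label{sec:estimation}

Both instruments have mean zero, and $\E[R_iS_i]=\E[Q_iD_i]=0$. The population 2SLS regression of $Y_i$ on $(1,D_i,S_i)$ with instruments $(1,R_i,Q_i)$, pooled over units, therefore has slope coefficients
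\begin{equation}\label{eq:2sls}
\beta_{\mathsf D}=\frac{\sum_i\E[R_iY_i]}{\sum_i\E[R_iD_i]},\qquad
\beta_{\mathsf S}=\frac{\sum_i\E[Q_iY_i]}{\sum_i\E[Q_iS_i]},
\end{equation}
whenever the denominators are positive. These are convex combinations of the effects in Theorem \ref{thm:net}.

One may worry that holding all peers' ranks fixed leaves little variation in $Z_i$ when degrees are large. The next result shows that it need not, and gives a version of $R_i$ in closed form. Evaluate $T_j$ at the realized assignment and let
\[\tilde\pi_i=\frac{\prod_{j\in\cN_i}T_j}{\prod_{j\in\cN_i}T_j+\prod_{j\in\cN_i}(m_j+1-T_j)},\qquad \tilde R_i=Z_i-\tilde\pi_i,\qquad\tilde v_i=\tilde\pi_i(1-\tilde\pi_i).\]

\begin{proposition}[Instrument strength]\label{p:strength}
Under Assumptions \ref{a:excl}--\ref{a:mono}, suppose offers are independent with probability $1/2$ and $m_j\ge1$ for every peer of $i$.
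\begin{enumerate}[(a)]
\item Equation \eqref{eq:direct} holds with $(\tilde R_i,\tilde v_i)$ in place of $(R_i,v_i)$, $\E[\tilde R_iS_i]=0$, and
\[\E[R_i^2]\ge\E[\tilde R_i^2]\ge\frac14\prod_{j\in\cN_i}\Big(\frac{m_j}{m_j+1}\Big)^2.\]
\item If the network has minimum degree at least two and no cycles of length three or four, then $N^{-1}\sum_i\E[\tilde R_i^2]\ge1/64$.
\item If potential outcomes lie in $[0,1]$, the unweighted quantity $\E[C_i\Delta_i]$ is within $\sum_{j\in\cN_i}2^{-m_j}$ of $\E[\1(\tilde v_i>0)\tilde R_iY_i/\tilde v_i]$.
\end{enumerate}
\end{proposition}

\subsection{Weak-Instrument-Robust Inference}

Responsive peers may be rare, so inference should not rely on a strong first stage. Consider one realization of a network with $N\to\infty$. Condition on types and potential outcomes, so that expectations are over offers only and \eqref{eq:2sls} defines finite-population effects.

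Let $(H_i,X_i)$ stand for $(R_i,D_i)$, $(\tilde R_i,D_i)$ or $(Q_i,S_i)$, the second in the setting of Proposition \ref{p:strength}. Define
\[\beta_N=\frac{\sum_i\E[H_iY_i]}{\sum_i\E[H_iX_i]},\qquad\hat\beta=\frac{\sum_iH_iY_i}{\sum_iH_iX_i},\qquad U_i(b)=H_i(Y_i-bX_i).\]
Let $\Gamma$ be a symmetric zero-one matrix with bounded row sums and $\Gamma_{ik}=1$ whenever $i$ and $k$ are within distance four. Let $\kappa\ge0$ be the smallest number that makes $\Gamma+\kappa I$ positive semidefinite; see \citet{GD} for a related correction. The Anderson--Rubin confidence set is
\[\mathsf{CS}=\Big\{b:\Big(\sum_iU_i(b)\Big)^2\le\chi^2_{1,1-\alpha}\,U(b)'(\Gamma+\kappa I)U(b)\Big\}.\]

\begin{theorem}[Inference from one network]\label{thm:inf}
Under Assumptions \ref{a:excl}--\ref{a:mono}, suppose offers are independent, degrees and potential outcomes are uniformly bounded, and $\sum_i\E[H_iX_i]>0$. Suppose also that $\sigma_N^2=\V[\sum_iU_i(\beta_N)]\ge cN$ for some $c>0$. Then $\liminf_N\P[\beta_N\in\mathsf{CS}]\ge1-\alpha$. If in addition $\sum_i\E[H_iX_i]\ge cN$, then
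\[\frac{\sum_i\E[H_iX_i]}{\sigma_N}(\hat\beta-\beta_N)\to_{\mathcal D}\mathcal N(0,1).\]
\end{theorem}

The set $\mathsf{CS}$ solves a quadratic inequality. If the network consists of many components of bounded size, one can let $\Gamma$ indicate membership in the same component. Then $\kappa=0$ and the variance estimator is clustered by component.

\section{Generalizations and Extensions}\label{sec:extensions}

Theorem \ref{thm:pairs} settles other take-up models with little further work.

\begin{corollary}[Other take-up models]\label{c:other}
Suppose Assumptions \ref{a:excl} and \ref{a:indep} hold.
\begin{enumerate}[(a)]
\item In a group, add one-sided noncompliance to Assumption \ref{a:mono}. The only $\{i\}$-pair is $(0,e_i)$. The $\cN_i$-pairs are the $(z,z')$ with $z\le z'$, $z\ne z'$ and $z_i'=0$. Here assignments are restricted to the group.
\item In place of Assumption \ref{a:mono}, let each unit's take-up be an arbitrary nondecreasing function of the offers within distance $k\ge1$ of that unit. At any interior structure, a spillover effect on $i$ is identified if and only if some unit is at distance $k+1$ from $i$, and no direct effect is identified.
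\end{enumerate}
\end{corollary}

In a group of two, part (a) leaves exactly the two Wald ratios in Corollary 1 of \citet{VB}. Part (b) shows what each piece of Assumption \ref{a:mono} contributes. Dependence on counts is what makes direct effects identifiable. A limited range of take-up spillovers is what makes spillover effects identifiable, and it can fail if take-up cascades through the network. Given monotonicity in offers, however, the range can be verified: $D_i(z+e_l)=D_i(z)$ almost surely if and only if $\E[D_i|Z=z+e_l]=\E[D_i|Z=z]$.

\section{Conclusion}\label{sec:conclusion}

When take-up is monotone in own offer and in the number of peers with an offer, the network decides whether an instrument can separate direct from spillover effects under two-sided noncompliance. Disjoint groups identify neither effect at interior structures. A second neighbor yields a spillover effect, and second neighbors who can offset a unit's offer yield a direct effect. For practice, this means that recording and randomizing over links that leave the group can replace assumptions on noncompliance or on effect heterogeneity.

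Two questions remain open. Under exchangeable outcomes, Theorem \ref{thm:exch} shows that offsetting is no longer necessary for direct effects, and I do not have an exact condition for general networks. Where effects are not identified, I do not derive sharp bounds.

\appendix

\section{Proofs of Main Results}

Fix $i$, and write $K=\cK_i$ and $\cT=\prod_{j\in K}\cT_j$. For $t\in\cT$, let $D^t(z)=(t_j(z))_{j\in K}$. Call $h:\{0,1\}^K\times\cT\to\mathbb R$ \emph{invisible} if
\begin{equation}\label{eq:invis}
\sum_{t:\,D^t(z)=d}h(d,t)=0\qquad\text{for all }z\text{ and }d.
\end{equation}
Its \emph{$J$-increments} at $t$ are the numbers $h(d+e_j,t)-h(d,t)$ with $j\in J$ and $d_j=0$. All nonidentification results use the following lemma.

\begin{lemma}[Invisible perturbations]\label{l:pert}
Let $h$ be invisible, with nonnegative $J$-increments.
\begin{enumerate}[(a)]
\item At an interior structure, a $J$-effect is not identified if its population contains a profile $\xi$ such that all $J$-increments of $h$ at $\xi_K$ are positive.
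\item If all $J$-increments are positive, the last claim of Theorem \ref{thm:pairs}(b) holds.
\end{enumerate}
If $h$ depends on $d$ only through $(d_i,s)$, both conclusions also hold under Assumption \ref{a:exch}.
\end{lemma}

\subsection{Proof of Lemma \ref{l:pert}}

For any $z$ and any full treatment vector $\bar d\in\{0,1\}^N$, the set of profiles that produce $\bar d$ under $z$ is a product over units. Hence \eqref{eq:invis} gives
\begin{equation}\label{eq:full}
\sum_{\xi\text{ producing }\bar d\text{ under }z}h(\bar d_K,\xi_K)=0.
\end{equation}

(a) For each $\xi$ and $d$, move the signed probability $\delta h(d,\xi_K)$ between two atoms with profile $\xi$. The origin is the atom at which all potential outcomes are zero. The destination is the atom at which $Y_i(d)=1$ and all others are zero. By interiority, the result is a structure for small $\delta>0$, and the distribution of $\xi$ is unchanged.

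Under assignment $z$, a move alters the observables only if $\xi$ produces $d$ on $K$. In that case it transfers probability from $\{D=\bar d,Y=0\}$ to $\{D=\bar d,Y=e_i\}$, where $\bar d$ is the vector that $\xi$ produces. The net transfer is zero by \eqref{eq:full}. The effect changes by
\[\delta\sum_\xi\sum_{j,d}\omega_{jd}(\xi)\{h(d+e_j,\xi_K)-h(d,\xi_K)\}>0.\]

(b) Let $\xi$ be uniform on the set of profiles, and let $\eta_1,\ldots,\eta_N$ be uniform on $(0,1)$, independent of each other and of $\xi$. Set $Y_j(\cdot)=\1(\eta_j\le1/2)$ for $j\ne i$, and $Y_i(d)=\1(\eta_i\le1/2+\delta h(d,\xi_K))$ for small $|\delta|$. By \eqref{eq:full}, given $(Z,D)$ the outcomes are independent fair coins for every such $\delta$. All effects vanish at $\delta=0$, and every $J$-effect has the sign of $\delta$.

Under Assumption \ref{a:exch}, index the potential outcomes and the moves by $(d_i,s)$ in place of $d$. $\square$

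\subsection{Proof of Theorem \ref{thm:pairs}}

(a) By Assumption \ref{a:indep}, the numerator of \eqref{eq:wald} is $\E[Y_i(D_K(z'))-Y_i(D_K(z))]$. The vector $D_K(z')$ is obtained from $D_K(z)$ by switching on some coordinates in $J$. Switch them on in the order of their labels, and let $\omega_{jd}(\xi)$ be one if the step from $d$ to $d+e_j$ is taken and zero otherwise. The numerator is the unnormalized $J$-effect with these weights, and the denominator is the expected number of steps. Some profile takes a step, because the values are not tied for some $j\in J$.

(b) By Lemma \ref{l:pert}, it suffices to find an invisible $h$ whose $J$-increments are all positive. Suppose there is none. Keep one instrument value from each class of values that are tied for all $j\in K$. This does not change \eqref{eq:invis}.

\emph{Step 1: duality.} Gordan's theorem says that if a linear subspace of $\mathbb R^p$ contains no strictly positive vector, then some nonzero nonnegative vector is orthogonal to it. Apply it to the vectors of $J$-increments of invisible functions. We obtain $\omega\ge0$, $\omega\ne0$, such that the function $m$ defined by
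\[\sum_{d,t}m(d,t)h(d,t)=\sum_t\sum_{j\in J}\sum_{d:\,d_j=0}\omega_{jd}(t)\{h(d+e_j,t)-h(d,t)\}\quad\text{for all }h\]
is orthogonal to every invisible function. It is therefore a combination of the constraints in \eqref{eq:invis}:
\begin{equation}\label{eq:span}
m(d,t)=\sum_zf(z,d)\,\1(D^t(z)=d),
\end{equation}
where we set $f(z,d)=0$ if no $t$ has $D^t(z)=d$. Taking $h(d,t)=\sum_jd_j$ shows that $m\ne0$, so $f\ne0$.

For a given $d$, let $B(d)$ be the set of $d'$ that agree with $d$ outside $J$. The indicator of $B(d)$ is constant in the coordinates in $J$, and the indicator of $\{d'\in B(d):d'\le d\}$ is nonincreasing in them. Using these indicators, at a single $t$, as $h$ gives
\begin{equation}\label{eq:flow}
\sum_{d'\in B(d)}m(d',t)=0,\qquad\sum_{d'\in B(d),\,d'\le d}m(d',t)\le0\qquad\text{for every }t.
\end{equation}

\emph{Step 2: a minimal treatment vector.} Among the $d$ for which $A=\{z:f(z,d)\ne0\}$ is nonempty, fix one with the fewest ones. Let $J_0=\{j\in J:d_j=0\}$ and $L=K\setminus J_0$. By minimality, $m(d',\cdot)=0$ for all $d'\le d$ with $d'\ne d$. The inequality in \eqref{eq:flow} thus gives
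\begin{equation}\label{eq:neg}
m(d,t)\le0\qquad\text{for every }t.
\end{equation}
The zero function, a never-taker, belongs to every $\cT_j$. If $t_j=0$ for all $j\in J_0$, then \eqref{eq:span} gives $m(d',t)=0$ whenever $d'_j=1$ for some $j\in J_0$. All other $d'\in B(d)$ satisfy $d'\le d$. The equality in \eqref{eq:flow} thus gives
\begin{equation}\label{eq:zero}
m(d,t)=0\qquad\text{if }t_j=0\text{ for all }j\in J_0.
\end{equation}

\emph{Step 3: extreme types.} Each $\cT_j$ is closed under pointwise minima and maxima. Let $z\in A$, so that each $\cT_j$ contains a type taking the value $d_j$ at $z$. Let $t_j^z$ be the smallest such type if $d_j=1$ and the largest if $d_j=0$. Write $z\trianglelefteq_jz'$ for $z\preceq_jz'$ if $d_j=1$, and for $z'\preceq_jz$ if $d_j=0$. By construction,
\begin{equation}\label{eq:extreme}
t_j^z(z')=d_j\quad\text{if and only if}\quad z\trianglelefteq_jz'.
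\end{equation}

\emph{Step 4: contradiction.} Choose $z^*\in A$ maximal for the preorder that requires $\trianglelefteq_j$ for all $j\in L$. Let $F$ be the set of $z\in A$ tied with $z^*$ for all $j\in L$. Take $t_j=t_j^{z^*}$ for $j\in L$ and $t_j=0$ for $j\in J_0$. By \eqref{eq:extreme} and maximality, a value $z\in A$ has $D^t(z)=d$ exactly when $z\in F$. Then \eqref{eq:span} and \eqref{eq:zero} give $\sum_{z\in F}f(z,d)=0$.

Next fix $z\in F$ and take $t=(t_j^z)_{j\in K}$. If $z'\in A$ has $D^t(z')=d$, then $z'\in F$ by maximality, and $z'\preceq_jz$ for $j\in J_0$. So $z'$ and $z$ are tied outside $J$ and ordered on $J$. Since $(z',z)$ is not a $J$-pair, they are tied for all $j\in K$, and $z'=z$. Hence $f(z,d)=m(d,t)\le0$ by \eqref{eq:neg}, and the inequality is strict because $z\in A$. This holds for every element of the nonempty set $F$, contradicting $\sum_{z\in F}f(z,d)=0$. $\square$

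\subsection{Proof of Theorem \ref{thm:net}}

Under Assumption \ref{a:mono}, $z\preceq_jz'$ if and only if $r_j(z)\le r_j(z')$.

(a) Let $\pi_l=\P[Z_l=1|Z_{-l}]$, which lies in $(0,1)$. For any function $g$ of the assignment,
\[\E[(Z_l-\pi_l)g(Z)]=\E[\pi_l(1-\pi_l)\{g(1,Z_{-l})-g(0,Z_{-l})\}].\]
For $l\in\cO_i$ and $z_l=0$, the pair $(z,z+e_l)$ is an $\cN_i$-pair. Thus $\E[Q_iY_i]$ is a combination, with strictly positive coefficients, of the numerators of \eqref{eq:wald} over all these pairs. The same combination of the denominators gives $\E[Q_iS_i]$, and $\E[Q_iD_i]=0$.

A profile has positive weight exactly when $\xi_j=r_j(z)+1$ for some such pair and some peer $j$ linked to $l$. As $z$ varies with $z_l=0$, the offer $z_j$ takes both values and $w_j(z)$ takes all values in $\{0,\ldots,n_j-1\}$. So $r_j(z)+1$ runs through exactly the responsive types, and the population is $\Xi_i^{\mathsf S}$.

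For the converse, consider the submodel in which the take-up of each open peer depends only on her own offer. It satisfies Assumption \ref{a:gen}, and its profiles are those outside $\Xi_i^{\mathsf S}$. An $\cN_i$-pair in this submodel would have $z_i=z_i'$ and $w_i(z)=w_i(z')$. It would also have $z_j\le z_j'$ for every peer, since compliers are allowed. These conditions force $z_K=z'_K$, and then every peer is tied. So there is no pair.

The proof of Theorem \ref{thm:pairs}(b) yields an invisible $h$ on the submodel with positive $\cN_i$-increments. Its extension by zero is invisible in the full model, and Lemma \ref{l:pert}(a) applies.

(b) The vector $\mathbf r_{(i)}$ determines the peers' offers, hence $W_i$. Together with $\xi$ it determines the peers' treatments. Conditional on $\mathbf r_{(i)}$ and the latent variables, $S_i$ is therefore constant, and $Y_i$ and $D_i$ are affine in $Z_i$ with slopes $C_i\Delta_i$ and $C_i$. By Assumption \ref{a:indep}, this gives \eqref{eq:direct} and $\E[R_iS_i]=0$.

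Suppose $\varepsilon$ solves \eqref{eq:offset}, and choose any offers for the peers. Set $z_i=0$ and $z_i'=1$. For $l\in\cO_i$ set $z_l=\1(\varepsilon_l=1)$ and $z_l'=\1(\varepsilon_l=-1)$, and let the two assignments agree elsewhere. They give every peer the same rank, so $v_i>0$ with positive probability at every value of $W_i$. Social-interaction compliers and compliers have $C_i=1$ when $W_i=0$, and group compliers have $C_i=1$ when $W_i=n_i$. Always-takers and never-takers have $C_i=0$. The population is thus $\Xi_i^{\mathsf D}$.

Conversely, let $(z,z')$ be an $\{i\}$-pair. Ties for all peers give $z_{\cN_i}=z'_{\cN_i}$. Since $i$ is not tied, $z_i=0$ and $z_i'=1$. The equalities $w_j(z)=w_j(z')$ then say that $\varepsilon=z_{\cO_i}-z'_{\cO_i}$ solves \eqref{eq:offset}. If $i$ cannot be offset, Theorem \ref{thm:pairs}(b) therefore applies.

Finally, the submodel in which $i$'s take-up is constant has no $\{i\}$-pair. Extending its invisible function by zero, as in part (a), rules out any weight outside $\Xi_i^{\mathsf D}$. $\square$

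\subsection{Proof of Corollary \ref{c:groups}}

At an interior structure, $\P[\xi\in\Xi_i^{\mathsf S}]>0$ if and only if $\cO_i$ is nonempty. All the sets $\cO_i$ are empty if and only if every component is complete. $\square$

\subsection{Proof of Proposition \ref{p:offset}}

(a) Set $\varepsilon_l=1$ for one private friend of each peer, and $\varepsilon_l=0$ otherwise. Without cycles of length three or four, every friend of $j$ other than $i$ is private, so $m_j=n_j-1$.

In the random network with link probability $p=\lambda/(N-1)$, we have $1\le n_i\le2\lambda$ with probability tending to one. Condition on such an $\cN_i$. Each unit outside $\cK_i$ is independently a private friend of a given peer with probability $p(1-p)^{n_i-1}\ge c'p$, for a constant $c'>0$. Some peer has none with probability at most $2\lambda\exp\{-c'p(N-1-2\lambda)\}\to0$.

(b) Set $\varepsilon_l=1$ for the two units $k+1$ places from $i$, and $\varepsilon_l=0$ otherwise. Each is linked to all peers on its own side and, since $N\ge3k+2$, to none on the other.

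(c) A solution of \eqref{eq:offset} can be checked in polynomial time. Exact Cover, which asks whether some of the given sets $F_1,\ldots,F_q$ partition a given ground set, is NP-complete \citep{Karp}. Give $i$ one peer for each ground element and additional peers $j_1,\ldots,j_q$. Add a unit $l_k$ linked to $j_k$ and to the elements of $F_k$, and a unit $l_k'$ linked only to $j_k$. The equation for $j_k$ is $\varepsilon_{l_k}+\varepsilon_{l_k'}=1$, which can be met exactly when $\varepsilon_{l_k}\in\{0,1\}$. The other equations say that the sets with $\varepsilon_{l_k}=1$ partition the ground set. $\square$

\subsection{Proof of Theorem \ref{thm:exch}}

Parts (a) and (b) use the same construction. Let $V_j$, $j\in K$, be independent and uniform on $(0,1)$. Let $p_j(z)\in(0,1)$ be a nondecreasing function of $r_j(z)$, and generate types by $D_j(z)=\1(V_j\le p_j(z))$. Let $q$ be the resulting distribution of $\xi_K$. Conditional on $D_K(z)=d$, the $V_j$ remain independent, and
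\begin{equation}\label{eq:unif}
\E[1-2V_j|D_K(z)=d]=d_j-p_j(z).
\end{equation}
If a bounded function $g$ satisfies $\E[g(d,V)|D_K(z)=d]=0$ for all $z$ and $d$, then $h(d,t)=q(t)\E[g(d,V)|\xi_K=t]$ is invisible.

(a) The positive statement in Theorem \ref{thm:net}(a) is unaffected, so only the converse needs proof. Let $\mathcal C$ be the set of closed peers, and let $k_j$ be the number of them linked to peer $j$. Let $p_i$ be strictly increasing in $r_i$, and for peers set
\[p_j(z)=\tfrac14+(\tfrac14-\gamma k_j)z_j+\gamma w_j(z)\1(j\in\mathcal C).\]
For small $\gamma>0$, this is strictly increasing in $r_j$ for closed peers. For open peers it depends only on $z_j$ and is strictly increasing in it. So $q$ is positive exactly on the profiles outside $\Xi_i^{\mathsf S}$.

Closed peers have all their friends in $K$, so $\sum_{j\in\mathcal C}w_j(z)=|\mathcal C|z_i+\sum_{j\in\cN_i}k_jz_j$. Hence
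\[\sum_{j\in\cN_i}p_j(z)=\tfrac14n_i+\tfrac14w_i(z)+\gamma|\mathcal C|z_i,\]
which depends on $z$ only through $r_i(z)$. Call it $\mu(r_i(z))$. Choose functions $a_0$ and $a_1$ such that
\[\E[a_1(\xi_i)|\xi_i\le r]=\E[a_0(\xi_i)|\xi_i>r]=\mu(r),\qquad r=0,\ldots,2n_i+1.\]
Both systems are triangular, and they are solvable because every type of $i$ has positive probability. By \eqref{eq:unif},
\[g(d,V)=s-\sum_{j\in\cN_i}(1-2V_j)-a_{d_i}(\xi_i)\]
has conditional mean zero. The associated $h$ depends on $d$ only through $(d_i,s)$, and its $\cN_i$-increments at $t$ equal $q(t)$. Lemma \ref{l:pert}(a) gives the result.

(b) Write $n=n_i$. Give all members the same strictly increasing function of their rank, written $p(z_j,w_j)$, so that $q$ has full support. For $x>0$ let $\ell_x(v)=x/\{1+(x-1)v\}^2$. Integration gives
\[\E[\ell_x(V_j)|V_j\le p]=\frac{x}{1+(x-1)p},\qquad\E[\ell_x(V_j)|V_j>p]=\frac1{1+(x-1)p}.\]
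Let $k=z_i+w_i(z)$ be the number of offers in the group, and write $w=w_i(z)$. Then
\[\E\Big[x^{-s}\prod_{j\in\cN_i}\ell_x(V_j)\,\Big|\,D_K(z)=d\Big]=\{1+(x-1)p(1,k-1)\}^{-w}\{1+(x-1)p(0,k)\}^{-(n-w)},\]
where a factor with exponent zero is omitted. The right side depends on $z$ only through $r=r_i(z)$. Call it $\psi_r(x)$.

The $2n+2$ rational functions $\psi_r$ are linearly independent. To see this, note that functions with different $k$ have no common pole, since the values of $p$ are distinct. For $k=0$ and $k=n+1$ there is a single function, with a pole of order $n$. For $1\le k\le n$ there are two functions, with pole orders $(k,n-k)$ and $(k-1,n-k+1)$ at the same two points. Each $\psi_r$ thus has a pole at which its order exceeds that of all the others.

It follows that the vectors $(\psi_r(x))_r$, $x>0$, span $\mathbb R^{2n+2}$. Some finite linear combination $G(s,V)$ of the variables $x^{-s}\prod_{j\in\cN_i}\ell_x(V_j)$ therefore has conditional mean $p_i(z)$ for all $z$ and $d$. By \eqref{eq:unif}, $g(d,V)=d_i+2V_i-1-G(s,V)$ has conditional mean zero. The associated $h$ depends on $d$ only through $(d_i,s)$, and its $\{i\}$-increments equal $q(t)>0$. Lemma \ref{l:pert}(a) gives the result.

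(c) Peer $a$ is open, so Theorem \ref{thm:net}(a) gives a spillover effect. If the group has two members, $i$ can be offset by $l$ and Theorem \ref{thm:net}(b) gives a direct effect. Otherwise, it remains to prove \eqref{eq:link}.

The assignments $z$ and $z'$ give the same rank to every member other than $i$ and $b$, and $D_i(z')\ge D_i(z)$. Adding an offer to $l$ changes the rank of no member except $a$. Let $U=Y_i(D_a-D_b)$, start from $y\in\{z,z'\}$, and add the offer to $l$. If $a$ does not switch, $U$ does not change. If $a$ switches, $U$ changes by
\[Y_i(D_i(y),S^\circ+1+D_b(y))\{1-D_b(y)\}+Y_i(D_i(y),S^\circ+D_b(y))D_b(y)=Y_i(D_i(y),S^\circ+1).\]
The event that $a$ switches is the same for $y=z$ and $y=z'$. Differencing over $y$ gives
\[\mathsf{DD}[U]=\E[\{Y_i(1,S^\circ+1)-Y_i(0,S^\circ+1)\}\1(\mathcal E)].\]
Replacing $Y_i$ by $D_i$ gives $\P[\mathcal E]$, which is positive at an interior structure. $\square$

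\subsection{Proof of Proposition \ref{p:surface}}

By Assumptions \ref{a:excl} and \ref{a:indep}, the conditional expectation indexed by $u$ equals
\[\E\Big[\phi(Y_i(d))\prod_{j\in K}\1(D_j^*(u_j)=d_j)\Big].\]
The signed sum over $u$ factors across $j$. The factor is $D_j^*(0)$ for $j\in A$ and $1-D_j^*(1)$ for $j\notin A\cup M$. For $j\in M$ it is $D_j^*(1)-D_j^*(0)$, for either value of $d_j$. The product is $\1(\mathcal E(A,M))$. $\square$

\subsection{Proof of Proposition \ref{p:strength}}

(a) Let $\mathcal F$ be generated by $T=(T_j)_{j\in\cN_i}$ and the offers of all units other than $i$ and the private friends. Then $\mathbf r_{(i)}$ is $\mathcal F$-measurable. Given $Z_i$, the $T_j$ are independent.

Let $P_j$ be the binomial$(m_j+1,1/2)$ distribution and $x_j=T_j/(m_j+1)$. The law of $T_j$ has density $2x_j$ relative to $P_j$ given $Z_i=1$, and density $2(1-x_j)$ given $Z_i=0$. Bayes' rule gives $\P[Z_i=1|\mathcal F]=\tilde\pi_i$. The argument for \eqref{eq:direct} now applies with $\mathcal F$ in place of $\mathbf r_{(i)}$. Since $\mathcal F$ is the finer conditioning, $\E[R_i^2]\ge\E[\tilde R_i^2]$.

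Let $f_0$ and $f_1$ be the probability functions of $T$ given $Z_i=0$ and $Z_i=1$. By the Cauchy--Schwarz inequality,
\[\E[\tilde R_i^2]=\sum_T\frac{f_0f_1}{2(f_0+f_1)}\ge\frac14\Big(\sum_T\sqrt{f_0f_1}\Big)^2=\frac14\prod_{j\in\cN_i}\Big(\E_{P_j}\big[2\sqrt{x_j(1-x_j)}\big]\Big)^2.\]
Since $2\sqrt{x_j(1-x_j)}\le1$, its mean is at least $\E_{P_j}[4x_j(1-x_j)]=m_j/(m_j+1)$.

(b) Here $m_j+1=n_j$, and $(1-1/n)^n\ge1/4$ for $n\ge2$. So $\E[\tilde R_i^2]\ge\frac14\,16^{-\rho_i}$, where $\rho_i=\sum_{j\in\cN_i}1/n_j$. Each unit $j$ appears in $n_j$ of these sums, so the $\rho_i$ average to one. Jensen's inequality gives the bound.

(c) Conditioning on $\mathcal F$ and the latent variables shows that $\E[\1(\tilde v_i>0)\tilde R_iY_i/\tilde v_i]=\E[\1(\tilde v_i>0)C_i\Delta_i]$. We have $|C_i\Delta_i|\le1$. The event $\tilde v_i=0$ requires $T_j\in\{0,m_j+1\}$ for some peer $j$, which for a given $j$ has probability $2^{-m_j}$. $\square$

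\subsection{Proof of Theorem \ref{thm:inf}}

The parameter $\beta_N$ is a convex combination of differences of potential outcomes, so it is bounded. The variables $U_i=U_i(\beta_N)$ are therefore uniformly bounded, and $\sum_i\E[U_i]=0$. Each $U_i$ depends only on offers within distance two of $i$. Thus $\Gamma$ defines a dependency graph of bounded degree for the $U_i$.

A sum of $N$ uniformly bounded variables with a dependency graph of bounded degree is asymptotically normal, after standardization, if its variance $\sigma_N^2$ satisfies $N/\sigma_N^3\to0$ \citep{BR}. Hence $\sum_iU_i/\sigma_N\to_{\mathcal D}\mathcal N(0,1)$.

Let $\hat V=U'(\Gamma+\kappa I)U$. Covariances vanish where $\Gamma_{ik}=0$, so
\[\E[\hat V]=\E[U]'(\Gamma+\kappa I)\E[U]+\sigma_N^2+\kappa\sum_i\V[U_i]\ge\sigma_N^2.\]
The number $\kappa$ is at most the largest row sum of $\Gamma$. So $\hat V$ is a sum of $O(N)$ bounded terms, each dependent on $O(1)$ others, and $\V[\hat V]=O(N)$. It follows that $\hat V/\sigma_N^2\ge1-o_\P(1)$, which gives the coverage claim.

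Finally, $\hat\beta-\beta_N=\sum_iU_i/\sum_iH_iX_i$ and $\V[\sum_iH_iX_i]=O(N)$. The last claim follows from Slutsky's theorem. $\square$

\subsection{Proof of Corollary \ref{c:other}}

(a) Two assignments are now tied for $j$ if and only if $z_j=z_j'=0$ or $r_j(z)=r_j(z')$. In an $\{i\}$-pair, the peers' offers agree, so $z_i=0$ and $z_i'=1$. A peer with an offer would then not be tied, which leaves $(0,e_i)$.

In an $\cN_i$-pair, $z_{\cN_i}\le z'_{\cN_i}$ and $z_i=z_i'$. If $z_i=1$, the tie for $i$ forces $z=z'$, which is not a pair. If $z_i=0$, any $z\le z'$ with $z\ne z'$ is a pair.

(b) Now $z\preceq_jz'$ if and only if $z\le z'$ on the ball of radius $k$ around $j$. If $l$ is at distance $k+1$ from $i$, then $(0,e_l)$ is an $\cN_i$-pair. If there is no such unit, the ball around $i$ contains the ball around each peer, so a tie for $i$ is a tie for every peer.

The balls around the peers always cover the ball around $i$. Ties for all peers therefore imply a tie for $i$, and there is no $\{i\}$-pair. Theorem \ref{thm:pairs} gives both claims. $\square$

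\end{document}
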